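# Shallow degenerate points of simplicial depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample simplicial depth (SD) of $x\in\mathbb R^d$ is a U-statistic, and it converges faster than $\sqrt n$ when this U-statistic is degenerate. That happens at a center of symmetry, where SD takes its largest possible value $2^{-d}$. Nagy, Wendler and Jentsch (2026) asked whether degeneracy characterizes centers of symmetry for $d>2$. We determine, up to an exponential factor, how much depth degeneracy guarantees. For a distribution with a density, every degenerate point of positive depth has SD at least $(d^2+1)/(d+1)^{d+1}$. For all sufficiently large $d$, we construct a smooth, compactly supported density with an exactly degenerate point whose depth is positive and at most $(C/d)^d$, although other points have depth at least $C^{-d}$. Here $C$ is an absolute constant. At this point the sample SD converges at rate $n$ to a law of positive skewness.

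As a consequence, the subsample size needed to see a non-zero depth at a degenerate point is of order $d^2$ in the worst case, compared with $2d$ at a center of symmetry.

## 1. Introduction: Simplicial depth and its degenerate points

A depth function ranks the points of $\mathbb R^d$ by their centrality with respect to a distribution $P$. Two classical examples appear in this paper. The *halfspace depth* $HD(x;P)$ of Tukey (1975) is the infimum of the probabilities of closed halfspaces containing $x$. The *simplicial depth* (SD) of Liu (1990) is
$$SD(x;P)=\mathsf P\big(x\in\mathsf S(X_1,\dots,X_{d+1})\big),$$
where $X_1,X_2,\dots$ are independent with distribution $P$, and $\mathsf S$ denotes the closed convex hull. We always assume that $d\ge2$ and that $P$ has a Lebesgue density.

The sample depth $SD_n(x)$ is the proportion of simplices with vertices among $X_1,\dots,X_n$ that contain $x$. Its asymptotic behavior is governed by
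$$h_1(y)=\mathsf P\big(x\in\mathsf S(y,X_2,\dots,X_{d+1})\big),\qquad \zeta_1=\operatorname{Var}h_1(X_1).$$
There are two regimes (Serfling, 1980, Section 5.5).

- If $\zeta_1>0$, then $\sqrt n\,(SD_n(x)-SD(x;P))$ has a normal limit.
- If $\zeta_1=0$, then
$$n\big(SD_n(x)-SD(x;P)\big)\xrightarrow[n\to\infty]{\mathcal D}\binom{d+1}{2}\sum_i\lambda_i\,(\chi^2_{1,i}-1).\tag{1}$$
The $\chi^2_{1,i}$ are independent $\chi_1^2$ variables. The $\lambda_i$ are the eigenvalues in $L^2(P)$ of the kernel $h_2-SD(x;P)$, where $h_2$ is defined like $h_1$ with two vertices fixed.

We call $x$ a *degenerate point* of $P$ if $\zeta_1=0$ and $SD(x;P)>0$.

A center of angular symmetry is a degenerate point (Liu, 1990, Remark B). Its depth is $2^{-d}$ (Wendel, 1962), and no point of a distribution with a density is deeper (Wagner and Welzl, 2001). Nagy et al. (2026) study the converse implication in the plane, and use it in a subsampling procedure that estimates the rate of $SD_n(x)$. They ask whether degeneracy implies symmetry for $d>2$. An analogous notion of degeneracy for cyclic triangles in random tournaments is treated by Chatterjee and Bhattacharya (2026).

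Without a condition on the support, an elementary example rules out the literal converse. Spread mass $1/(d+1)$ over a small ball at each vertex of a regular simplex centered at $x$. A random simplex contains $x$ exactly when it has one vertex in each ball. Hence $h_1$ is constant on the support, and $x$ is degenerate with
$$SD(x;P)=\frac{(d+1)!}{(d+1)^{d+1}}=e^{-d+O(\log d)}.\tag{2}$$
For $d=2$ this is $2/9<1/4$. So Theorem 1(ii) of Nagy et al. (2026) also needs a support condition, such as a positive angular density, under which their argument applies.

In this example $x$ is still the natural center of $P$, and (2) is on the same exponential scale as $2^{-d}$. One could therefore hope that the characterization survives in a quantitative form, namely that degenerate points are always deep. We show that it does not. The infimum $\delta_d$ of the depths of all degenerate points in $\mathbb R^d$ satisfies
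$$\log\delta_d=-d\log d+O(d).\tag{3}$$

The lower bound is short. We observe that a degenerate point is a *centerpoint*, meaning that $HD(x;P)\ge1/(d+1)$, and apply an inequality of Wagner (2003). Bukh et al. (2010) showed that Wagner's inequality is sharp when only the halfspace depth is known, but degeneracy is not considered there. Our main result is that exact degeneracy improves Wagner's bound by at most an exponential factor.

Several ingredients of the construction are known. We use the Gale correspondence between simplices containing a point and vertices of a simple polytope, and the truncation of faces (Ziegler, 1995). The initial configuration realizes a union of rank-one oriented matroids (Lawrence and Weinberg, 1981). It has rapidly growing coordinates, as in Bukh et al. (2010), and its combinatorics comes from a subword complex (Knutson and Miller, 2004). An auxiliary graph is obtained as a random lift (Amit and Linial, 2002). The new step is to combine these so that the equation $\zeta_1=0$ has an exact solution of very small depth.

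Section 2 states the bounds and outlines the construction. Section 3 gives the consequences for subsampling. All proofs are in the Supplementary Material that follows the references.

**Notations.** We write $r=d+1$. For a finite set $V$, weights $w\in(0,\infty)^V$ and $A\subseteq V$, put $w(A)=\sum_{v\in A}w_v$ and $w^A=\prod_{v\in A}w_v$. The derivative with respect to $w_v$ is $\partial_v$. The indicator function is $\mathbb I[\cdot]$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Logarithms are natural.

## 2. Bounding the depth of degenerate points

### 2.1. The bounds

We begin with what degeneracy does imply.

**Theorem 1** (Degenerate points are centerpoints). *Let $P$ be a distribution on $\mathbb R^d$ with a density, and let $x$ be a degenerate point of $P$. Then*
$$HD(x;P)\ge\frac1{d+1}\qquad\text{and}\qquad SD(x;P)\ge\frac{d^2+1}{(d+1)^{d+1}}.$$

Example (2) attains the first bound. It exceeds the second by a factor $d^{d}e^{O(d)}$, and the next theorem closes that gap up to an exponential factor.

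**Theorem 2** (Shallow degenerate points). *There are absolute constants $C\ge1$ and $d_0$ such that, for every $d\ge d_0$, some distribution $P$ on $\mathbb R^d$ with a compactly supported $C^\infty$ density has the following properties.*

1. *The origin is a degenerate point of $P$, and $0<SD(0;P)\le(C/d)^d$.*
2. *There is $y\in\mathbb R^d$ with $SD(y;P)\ge C^{-d}$.*
3. *At the origin, at least $d/5$ of the coefficients $\lambda_i$ in (1) are positive, and the limit law has a positive third moment. In particular, the rate of convergence is exactly $n$.*

Theorems 1 and 2 give (3). By part 2, the degenerate point is also shallow relative to its own distribution: its depth is at most $(C^2/d)^d$ times the maximal depth. Part 3 contrasts with the left skewness at a planar center of symmetry, which Nagy et al. (2026, Section 5.2) use to explain the behavior of their classification method.

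All intermediate orders of magnitude occur as well.

**Corollary 3** (Intermediate depths). *For every $d\ge2$ and $\beta\in[0,1]$, some smooth, compactly supported density on $\mathbb R^d$ has a degenerate point $x$ with $\log SD(x;P)=-\beta d\log d+O(d)$. The implied constant is absolute.*

The constants $C$ and $d_0$ produced by our proof are very large, and we do not determine the constant in the $O(d)$ term of (3). Our densities vanish on an open cone with apex at the degenerate point. We make no claim about the sharpness of Theorem 1 among everywhere positive densities.

### 2.2. Outline of the construction

We place small clusters of mass $w_v/r$ at finitely many points $x_v$. The depth of the origin is then a multiple of a polynomial $f(w)$, with one monomial for each simplex containing the origin. Degeneracy means that $w$ is a critical point of $f$ subject to $w(V)=r$. Maximizing $f$ gives a critical point on the support of the maximizer, but its depth is at least (2), because all the mass could be put on one simplex. We look for a saddle point instead.

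We start with $K\approx d/2$ almost disjoint groups of about $d$ points each. Spreading the mass evenly over the groups costs a factor of roughly $K^{-d}$, which is the order we want. However, many simplices containing the origin mix several groups, and they destroy the balance required for degeneracy.

To suppress them, we sort the points into classes and add dimensions that reward a simplex for each class it avoids. Every added dimension increases the depth by a factor of order $d$, so only $O(d/\log d)$ classes are affordable. We therefore index the groups by the edges of a sparse graph and the classes by its nodes. A simplex that mixes many groups must then meet many classes. The dominant part of $f$ has a non-singular saddle point, which survives the addition of the remaining terms.

## 3. Consequences for subsampling

Nagy et al. (2026) estimate the exponent $\gamma$ in the rate $n^\gamma$ by comparing two subsample sizes; see Bertail et al. (1999) for the general principle. They draw $S$ subsamples of size $m_u$ without replacement, and from each a further subsample of size $m_\ell<m_u$. Let $T_u$ and $T_\ell$ be the median absolute differences between the respective subsample depths and $SD_n(x)$. The raw estimator is
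$$\widehat\gamma=\frac{\log T_\ell-\log T_u}{\log m_u-\log m_\ell}.$$

This estimator is informative only if the subsample depths are non-zero sufficiently often. We thus consider
$$m^*(x;P)=\min\big\{m\ge d+1:\ \mathsf P(SD_m(x)>0)\ge1/2\big\}.$$
At a center of angular symmetry, the formula of Wendel (1962) gives $m^*(x;P)=2d$. Over all degenerate points, the worst case is quadratic.

**Corollary 4** (Subsample sizes at degenerate points).

1. *At every degenerate point of a distribution with a density, $m^*(x;P)\le(d+1)(3d+1)$.*
2. *There is an absolute constant $c>0$ such that, for $d\ge d_0$ and $P$ from Theorem 2,*
$$\mathsf P(SD_m(0)>0)\le2^{-d}\qquad\text{whenever } d+1\le m\le cd^2.$$
*In particular, $m^*(0;P)>cd^2$.*
3. *For the same $P$ and $x=0$, let $d+1\le m_\ell<m_u\le cd^2$. For every $n>m_u$ and every $S$, with probability at least $1-2^{1-d}$ we have $T_u=T_\ell=SD_n(0)$.*

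On the event in part 3, $\widehat\gamma$ is zero or undefined, while the true exponent is $1$. The bias corrections of Nagy et al. (2026) change only the denominator of $\widehat\gamma$, so they do not help. Trimming or rounding turns zero into the wrong value $1/2$. This agrees with their consistency theorem, in which $d$ is fixed and the subsample sizes diverge. It shows how large those sizes may have to be.

---

# Supplementary Material

## S.1. Auxiliary results

A finite configuration $(x_v)_{v\in V}$ in $\mathbb R^k$ is *admissible* if the origin lies in its convex hull, but not in the convex hull of $k$ or fewer of its points. A *circuit* is a set $I\subseteq V$ of size $k+1$ such that $0\in\mathsf S(x_v:v\in I)$. The *circuit polynomial* is $f(w)=\sum_I w^I$, summed over all circuits.

**Lemma S.1** (From critical points to degenerate points). *Let $(x_v)_{v\in V}$ be admissible in $\mathbb R^d$, and let $w\in(0,\infty)^V$ satisfy*
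$$\partial_vf(w)=f(w)\qquad\text{for all }v\in V.\tag{S.1}$$
*Then $w(V)=r$. Put $P=\sum_v(w_v/r)P_v$, where $P_v$ has a smooth density supported in a sufficiently small ball around $x_v$. Then the origin is a degenerate point of $P$, and*
$$SD(0;P)=d!\,r^{-d}f(w).$$
*Further, let $W=\operatorname{diag}(w)$, and let $H$ be the Hessian at $\psi=0$ of*
$$\psi\mapsto\log f\big((w_ve^{\psi_v})_v\big)-\sum_vw_ve^{\psi_v}.$$
*The matrix $W^{-1}H$ has eigenvalue $-1$ on constant vectors. Its other eigenvalues $\kappa_i$ satisfy $\kappa_i\ge-1$ and $\sum_i\kappa_i=-d$. The limit (1) holds with $\lambda_i=SD(0;P)\,\kappa_i/d$.*

*Proof.* As $f$ is homogeneous of degree $r$, Euler's identity gives $w(V)=r$.

Choose the radius smaller than the distance from the origin to every convex hull of at most $d$ of the $x_v$. Fix labels $v_1,\dots,v_r$, and let $y_i$ range over the ball around $x_{v_i}$. The origin never lies in the hull of $d$ of the $y_i$. If it lies in $\mathsf S(y_1,\dots,y_r)$, it is therefore an interior point, by Carathéodory's theorem. So this event is both open and closed in the product of the balls. By connectedness, it occurs exactly when $\{v_1,\dots,v_r\}$ is a circuit.

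Thus $SD_n(0)$ is a U-statistic of the labels of the observations, with
$$SD(0;P)=\frac{r!}{r^r}f(w),\qquad h_1(v)=\frac{d!}{r^d}\,\partial_vf(w),\qquad h_2(u,v)=\frac{(d-1)!}{r^{d-1}}\,\partial_u\partial_vf(w).$$
Since $r!/r^r=d!/r^d$, equation (S.1) says that $h_1=SD(0;P)$ on the support.

Let $\xi\in\{0,1\}^V$ be the indicator vector of a circuit chosen with probability $w^I/f(w)$. By (S.1), $\operatorname E\xi=w$. Differentiation gives
$$H=\operatorname{Cov}(\xi)-W,\qquad H_{uv}=w_uw_v\Big(\frac{\partial_u\partial_vf(w)}{f(w)}-1\Big).$$
The first formula shows that all eigenvalues of $W^{-1}H$ are at least $-1$. Constant vectors have eigenvalue $-1$, because $\sum_v\xi_v=r$. Since $\partial_v^2f=0$, the second formula shows that the trace of $W^{-1}H$ is $-r$. Finally, if $\sum_vw_v\psi_v=0$, then
$$\sum_vh_2(u,v)\,\psi_v\,\frac{w_v}r=\frac{SD(0;P)}d\,(W^{-1}H\psi)_u.$$
This identifies the $\lambda_i$. ∎

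For a non-empty $T\subseteq V$ and small $\varepsilon>0$, the *truncation at $T$* is the configuration in $\mathbb R^{k+1}$ indexed by $V$ and one new element $s$, given by
$$x_v'=(x_v,\ \mathbb I[v\in T]-\varepsilon),\qquad x_s'=(0,-1).\tag{S.2}$$

**Lemma S.2** (Truncations). *Let $(x_v)_{v\in V}$ be admissible in $\mathbb R^k$.*

1. *For small $\varepsilon$, the truncation at $T$ is admissible. Its circuit polynomial arises by multiplying each monomial $w^I$ by $w_s$ if $I\cap T\ne\emptyset$, and by $w(T)$ otherwise.*
2. *Partition $T$ into non-empty sets $T_1,\dots,T_L$. There is a sequence of $L$ truncations, with new elements $s_1,\dots,s_L$, whose combined effect is to multiply $w^I$ by*
$$\prod_{l=1}^Lw_{s_l}\quad\text{if }I\cap T\neq\emptyset,\qquad\qquad\prod_{l=1}^Lw(T_l\cup\{s_l\})-\prod_{l=1}^Lw_{s_l}\quad\text{otherwise}.$$

*Proof.* Consider the polytope
$$\mathcal Q=\Big\{\alpha\in[0,\infty)^V:\ \sum_v\alpha_v=1,\ \sum_v\alpha_vx_v=0\Big\}.$$
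Each of its points has at least $k+1$ non-zero coordinates. Those with exactly $k+1$ are its vertices, and their supports are the circuits. The vectors $(x_v,1)$ in a circuit form a basis of $\mathbb R^{k+1}$. Consequently, for a circuit $I$ and $v\notin I$, the points of $\mathcal Q$ supported in $I\cup\{v\}$ form an edge, whose other endpoint has $\alpha_v>0$. Every point with exactly $k+2$ non-zero coordinates lies inside such an edge.

Take $\varepsilon$ smaller than every positive value of $\alpha(T)$ at a vertex. Up to scaling, the non-trivial non-negative linear dependencies of (S.2) are the pairs $(\alpha,\alpha_s)$ with $\alpha\in\mathcal Q$ and $\alpha_s=\alpha(T)-\varepsilon\ge0$.

If $\alpha_s>0$, the support has at least $k+2$ elements. Equality holds exactly when $\alpha$ is a vertex whose support meets $T$.

If $\alpha_s=0$, then $\alpha$ is not a vertex, so again the support has at least $k+2$ elements. Equality holds exactly where an edge crosses the level $\alpha(T)=\varepsilon$. These edges have supports $I\cup\{v\}$ with $I\cap T=\emptyset$ and $v\in T$. This proves part 1.

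For part 2, truncate first at $T$, creating $s_1$. Then, for $l=1,\dots,L-1$, truncate at $T_l\cup\{s_l\}$, creating $s_{l+1}$. By part 1 and induction, after $l$ truncations a monomial meeting $T$ has acquired the factor $w_{s_1}\cdots w_{s_l}$. Every other monomial has acquired the factor
$$\Big(\prod_{i<l}w(T_i\cup\{s_i\})\Big)\big(w_{s_l}+w(T_l\cup\dots\cup T_L)\big)-w_{s_1}\cdots w_{s_l}.$$
Taking $l=L$ gives the claim. ∎

Truncation at $T=V$ multiplies $f$ by $w_s$. With $w_s=1$, it preserves both (S.1) and the value $f(w)$, and it adds one eigenvalue $-1$ to $W^{-1}H$. We call this operation *padding*.

Next, let $V_0$ be a finite, linearly ordered set of *letters*, each with a color in $\{1,\dots,N\}$. A *chain* is a set of letters $v_1<\dots<v_N$ in which $v_i$ has color $i$. Let $\operatorname{rk}(v)\in\{1,2,\dots\}$ be the rank of $v$, and fix $\Lambda>N!$. Define $x_v\in\mathbb R^N$ by
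$$(x_v)_i=\sigma_{i,v}\,\Lambda^{i\operatorname{rk}(v)},\qquad\sigma_{i,v}=\begin{cases}+1&\text{if $v$ has color $i$,}\\-1&\text{otherwise.}\end{cases}\tag{S.3}$$

**Lemma S.3** (The initial configuration). *Any $N$ of the vectors (S.3) are linearly independent. The convex hull of $N+1$ of them contains the origin if and only if their letters contain exactly one chain.*

*Proof.* Let $v_1<\dots<v_N$. By the rearrangement inequality, the diagonal term of $\det(x_{v_1},\dots,x_{v_N})$ exceeds every other term in absolute value by a factor at least $\Lambda$. So the determinant is non-zero, with sign $\prod_i\sigma_{i,v_i}$.

For $v_0<\dots<v_N$, Cramer's rule now gives the signs in the unique linear dependence. Up to a common sign, the coefficient of $x_{v_j}$ has sign
$$(-1)^j\prod_{i\le j}\sigma_{i,v_{i-1}}\prod_{i>j}\sigma_{i,v_i}.$$
These signs all agree if and only if, for every $i$, exactly one of $v_{i-1},v_i$ has color $i$.

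Under that condition, if $v_i$ has color $i<N$, then $v_{i+1}$ has color $i+1$. The condition is therefore equivalent to the existence of $j$ such that deleting $v_j$ leaves a chain and the color of $v_j$ is neither $j$ nor $j+1$. The last requirement says precisely that $v_j$ does not belong to a second chain. ∎

From now on, $d$ is a sufficiently large odd integer until stated otherwise. Set
$$L=200,\quad\Delta=\lceil\log d\rceil,\quad R=\Delta\Big\lfloor\frac d{2\Delta^2}\Big\rfloor,\quad K=\Delta R,\quad N=d-2LR.$$
Then $N$ is odd and $N/d\to1$. Moreover,
$$d/4\le K\le d/2,\qquad d^{0.9}\le R\le d/(2\log d),\qquad d^{2LR}\le e^{2LK}\le e^{Ld}.\tag{S.4}$$

**Lemma S.4** (A sparse graph). *There is a simple $\Delta$-regular bipartite graph with $R$ nodes on each side such that, whenever $k$ nodes span $t\ge1$ edges,*
$$t\log(ed/t)\le8\Delta k.$$

*Proof.* Split each side into $\Delta$ sets of size $\nu=K/\Delta^2$. Join each left set to each right set by an independent uniform perfect matching. We have $\nu(\nu-1)\cdots(\nu-i+1)\ge(\nu/e)^i$ for $i\le\nu$. So $t$ prescribed pairs are all edges with probability at most $(e/\nu)^t$.

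Fix $k$ nodes and $1\le t\le d$. Put $\omega=\log(ed/t)$, and suppose that $t\omega>8\Delta k$. The nodes determine at most $k^2/4$ left–right pairs. Hence they span at least $t$ edges with probability at most
$$\Big(\frac{e^2k^2}{4t\nu}\Big)^t\le\Big(\frac{e^2k^2\Delta^2}{td}\Big)^t\le\Big(\frac{e^3\omega^2e^{-\omega}}{64}\Big)^t\le e^{-t\omega/2}\le d^{-4k}.$$
The third inequality uses $\omega^2e^{-\omega/2}\le16e^{-2}$. There are at most $d^k$ sets of $k$ nodes and $d$ values of $t$. Since $\sum_{k\ge1}d^{1-3k}<1$, some outcome has the required property. ∎

## S.2. Proofs of the main results

### Proof of Theorem 1

Let $A$ be a closed halfspace containing $x$. Every simplex containing $x$ has a vertex in $A$. As $h_1=SD(x;P)$ holds $P$-almost everywhere,
$$SD(x;P)\le(d+1)\operatorname E\big[\mathbb I[X_1\in A]\,h_1(X_1)\big]=(d+1)\,P(A)\,SD(x;P).$$
Dividing by $SD(x;P)>0$ gives the first bound.

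For the second, we use the following theorem of Wagner (2003); see also Bukh et al. (2010). Let $x$ and $n$ further points of $\mathbb R^d$ be in general position, and let $0<\alpha\le1/2$. Suppose that every closed halfspace containing $x$ contains at least $\alpha n$ of the $n$ points. Then $x$ lies in at least
$$\big((d+1)\alpha^d-2d\alpha^{d+1}\big)\frac{n^{d+1}}{(d+1)!}-O(n^d)$$
of the simplices they span.

Fix $\alpha<1/(d+1)$. By the Glivenko–Cantelli theorem for halfspaces, a sample from $P$ almost surely satisfies the hypothesis for all large $n$. The law of large numbers for U-statistics gives $SD(x;P)\ge(d+1)\alpha^d-2d\alpha^{d+1}$. Let $\alpha$ increase to $1/(d+1)$. ∎

### Proof of Theorem 2

**Step 1: Letters and classes.** Take the graph from Lemma S.4, and number its edges $j=1,\dots,K$. Each edge $j$ receives a *block* of $N-2$ *private letters* $(2,j),\dots,(N-1,j)$, where $(i,j)$ has color $i$. Each left node $a$ receives two *end letters*, $p_a$ of color $1$ and $p_a'$ of color $N$.

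To order the letters, go through the left nodes $a=1,\dots,R$. For each, list $p_a$, then the blocks of its $\Delta$ edges one after another, and then $p_a'$. Within a block the colors increase. For an edge $j$ with left end $a$, let $B_j$ be the chain consisting of $p_a$, the block of $j$, and $p_a'$.

We partition the letters into *classes* $V_c$, one for each node $c$. The letters $p_a$ and $p_a'$ belong to $V_a$. The letter $(i,j)$ belongs to the class of the left end of $j$ if $i$ is odd, and to the class of its right end if $i$ is even. Every chain meets a left class and a right class.

Suppose that a chain is contained in $V_a\cup V_b$, with $a$ on the left and $b$ on the right. It begins with $p_a$ and ends with $p_a'$, so its private letters come from edges at $a$. Its letters of colors $2$ and $N-1$ lie in $V_b$. As the graph is simple, both come from the same edge $j=\{a,b\}$. So do all the letters between them, and the chain is $B_j$.

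Now use the vectors (S.3). By Lemma S.3, the circuits that meet only two classes are exactly
$$B_j\cup\{v\},\qquad j=\{a,b\},\quad v\in D_j:=(V_a\cup V_b)\setminus B_j.\tag{S.5}$$
In particular, the configuration is admissible.

We claim that, for each $k\ge2$,
$$\text{at most }d^{45k}\text{ circuits meet exactly }k\text{ classes.}\tag{S.6}$$
Fix a set $U$ of $k$ nodes, spanning $t$ edges, and consider a chain within the corresponding classes. Its letters of odd color determine a non-decreasing sequence of left nodes in $U$. With at most $k$ exceptions, a letter of even color therefore has both its neighbors in the chain in the same left class. Its edge then has both ends in $U$. So the letters of even color use at most $t+k$ blocks.

A private letter of odd color can use a further block only if its two neighbors lie in different blocks. That happens fewer than $t+k$ times. The chain thus uses at most $2(t+k)$ blocks.

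A chain is determined by its end letters, the set of its blocks, and the set of colors at which it enters a block. Each of these two sets is a subset, of size at most $2(t+k)$, of a set of size at most $d$. By Lemma S.4, the number of choices for each is at most
$$(ed/t)^{2t}(d+1)^{2k}\le e^{16\Delta k}(d+1)^{2k}\le d^{21k},$$
where the first factor is read as $1$ if $t=0$. There are at most $d^k$ choices of $U$, at most $d^2$ choices of the end letters, and at most $d^2$ choices of the letter that completes the circuit. This proves (S.6).

**Step 2: The final configuration.** Split each class $V_c$ into $L$ parts, according to the residue of $\lceil i/2\rceil$ modulo $L$, where $i$ is the color. Apply part 2 of Lemma S.2 to each of the $2R$ classes in turn. The result is an admissible configuration in dimension $N+2LR=d$, indexed by a set $V$ with $|V|\le d^2$.

Let $s_{c,l}$ be the new elements, and let $G_{c,l}$ consist of $s_{c,l}$ and the $l$-th part of $V_c$. Put
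$$M_c=\prod_{l=1}^Lw_{s_{c,l}},\qquad A_c=\prod_{l=1}^Lw(G_{c,l}).$$
Treating one class does not change whether a monomial meets another class. The circuit polynomial is therefore
$$f(w)=\sum_Iw^I\prod_{c:\,I\cap V_c\ne\emptyset}M_c\prod_{c:\,I\cap V_c=\emptyset}(A_c-M_c),\tag{S.7}$$
where $I$ runs over the circuits from Step 1.

Guided by (S.5), we approximate $f$ by $f_0=\sum_{j=1}^Kf_j$, where
$$f_j(w)=w^{B_j}\,w(D_j)\prod_{c\in j}M_c\prod_{c\notin j}A_c=\prod_{F\in\mathcal F_j}w(F).$$
Here $\mathcal F_j$ is a family of $r$ pairwise disjoint sets. Its *large* members are $D_j$ and the sets $G_{c,l}$ with $c\notin j$, and its other members are singletons. There are at most $2LR$ large members, and each contains at least $\Delta N/(3L)$ private letters.

Let $u_v$ be the proportion of edges $j$ for which $\{v\}\in\mathcal F_j$. Then $u_v=1/K$ for private letters, and $u_v=1/R$ for all other elements.

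**Step 3: A critical point of the main term.** Let the *type* of a letter be its color. Let the type of $s_{c,l}$ be the pair consisting of $l$ and the side of $c$. Maximize
$$\frac1K\sum_{j=1}^K\log f_j(w)-w(V)$$
over positive vectors $w$ that are constant on types. This function tends to $-\infty$ as $w(V)\to\infty$. It also tends to $-\infty$ as any coordinate tends to zero, since all $u_v>0$. So a maximizer $w^*$ exists.

The graph is regular. Hence, at a vector that is constant on types, $f_j$ does not depend on $j$, and the partial derivatives of the maximized function depend only on the type. All these derivatives thus vanish at $w^*$.

Let $\pi_F$ be the probability vector on $F$ proportional to $w^*$, and put $\mu_j=\sum_{F\in\mathcal F_j}\pi_F$. The vanishing of the derivatives means that
$$w^*=\frac1K\sum_{j=1}^K\mu_j.\tag{S.8}$$
In particular, $w^*(V)=r$ and $w^*_v\ge u_v$. Each large set then has weight at least $\Delta N/(3LK)\ge2$. Substituting this into (S.8) gives $w_v^*\le u_v+w_v^*/2$. Therefore
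$$u_v\le w_v^*\le2u_v,\qquad\text{and}\qquad M_c/A_c\le R^{-L}\le d^{-180}\ \text{ at }w^*.\tag{S.9}$$

Write $f=f_0+f_+-f_-$. The polynomial $f_+$ collects the terms of (S.7) in which $I$ meets at least three classes. The polynomial $f_-$ accounts for replacing $A_c-M_c$ by $A_c$ in the remaining terms. Both have non-negative coefficients and squarefree monomials of degree $r$. By (S.9),
$$f_-(w^*)\le2R\,d^{-180}f_0(w^*).$$

All chains have the same product of weights at $w^*$, and a single letter has weight at most $1\le w^*(D_j)$. Also, $M_c/A_c$ depends only on the side of $c$, and every circuit meets classes on both sides. So the term of (S.7) belonging to a circuit that meets $k$ classes is at most $d^{-180(k-2)}f_1(w^*)$. With (S.6), we obtain
$$\frac{f_+(w^*)+f_-(w^*)}{f_0(w^*)}\le\sum_{k\ge3}d^{45k-180(k-2)}+2R\,d^{-180}\le d^{-40}.\tag{S.10}$$

**Step 4: The critical point is non-singular.** For $\psi\in\mathbb R^V$, put
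$$\Phi(\psi)=\log f\big((w^*_ve^{\psi_v})_v\big)-\sum_vw_v^*e^{\psi_v},$$
and define $\Phi_0$ in the same way from $f_0$. The values $f_j(w^*)$ are all equal, so (S.8) says that $\nabla\Phi_0(0)=0$. Let $H_0$ be the Hessian of $\Phi_0$ at $0$.

To draw a monomial of $f_0$ with probability proportional to its value at $w^*$, choose $j$ uniformly. Then choose one element of each $F\in\mathcal F_j$ independently according to $\pi_F$. The matrix $H_0$ is the covariance of the resulting indicator vector, minus $\operatorname{diag}(w^*)$. The law of total variance and (S.8) give $\psi^\top H_0\psi=q_+(\psi)-q_-(\psi)$, where
$$q_+(\psi)=\operatorname{Var}_j\langle\mu_j,\psi\rangle,\qquad q_-(\psi)=\frac1K\sum_j\sum_{F\in\mathcal F_j}\langle\pi_F,\psi\rangle^2.$$
Keeping only the singletons gives a lower bound on $q_-$, and Jensen's inequality gives an upper bound:
$$\|\psi\|^2/K\le q_-(\psi)\le\sum_vw_v^*\psi_v^2.\tag{S.11}$$
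The form $q_+$ has rank at most $K-1$. Thus $\psi^\top H_0\psi\le-\|\psi\|^2/K$ on a subspace of codimension at most $K-1$.

Next, take $\eta\in\mathbb R^K$ with $\sum_j\eta_j=0$ and $K^{-1}\sum_j\eta_j^2=1$. Let $\psi$ equal $\eta_j$ on the block of $j$, for every $j$, and zero elsewhere. By (S.9), $\sum_vw_v^*\psi_v^2\le2(N-2)$. We have
$$\langle\mu_j,\psi\rangle=(N-2)\eta_j+Z_j,$$
where $Z_j$ is the contribution of the large sets. By the Cauchy–Schwarz inequality, (S.11) and (S.4),
$$\frac1K\sum_jZ_j^2\le2LR\,q_-(\psi)\le4LR(N-2)\le\frac{(N-2)^2}4.$$
The triangle inequality for standard deviations now gives $q_+(\psi)\ge(N-2)^2/4$. Consequently, on a subspace of dimension $K-1$,
$$\psi^\top H_0\psi\ge\Big(\frac{N-2}8-1\Big)\sum_vw_v^*\psi_v^2\ge\frac d9\sum_vw_v^*\psi_v^2\ge\frac{\|\psi\|^2}K.\tag{S.12}$$
By the min–max principle, $H_0$ has $K-1$ eigenvalues at least $1/K$, and all its other eigenvalues are at most $-1/K$. In particular, $\|H_0^{-1}\|\le d$.

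**Step 5: An exact solution, and part 1.** Consider the ball $\|\psi\|\le d^{-10}$. On it, $\sum_v|\psi_v|\le d^{-9}$, so every monomial changes by a factor between $e^{-d^{-9}}$ and $e^{d^{-9}}$.

The first two derivatives of $\log f$ and $\log f_0$ with respect to $\psi$ are means and covariances of variables with values in $\{0,1\}$. By (S.10), the two underlying distributions on monomials are within $O(d^{-40})$ in total variation throughout the ball. Hence the first and second partial derivatives of $\Phi$ and $\Phi_0$ differ by at most $d^{-39}$ there.

The third partial derivatives of $\log f_0$ are third central moments of such variables, and all weights are at most $1$. So the third partial derivatives of $\Phi_0$ are bounded by $2$. Taylor's formula and $|V|\le d^2$ give
$$\|\nabla\Phi(\psi)-H_0\psi\|\le d\,(d^{-18}+d^{-39})\le2d^{-17}.$$
The continuous map $\psi\mapsto\psi-H_0^{-1}\nabla\Phi(\psi)$ therefore has norm at most $2d^{-16}$ on the ball, and sends the ball into itself. By Brouwer's theorem it has a fixed point $\widehat\psi$, and $\nabla\Phi(\widehat\psi)=0$.

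The weights $w_v=w_v^*e^{\widehat\psi_v}$ satisfy (S.1). Let $P'$ be a distribution obtained from them by Lemma S.1. The origin is a degenerate point of $P'$.

Among the factors of $f_1(w^*)$, the $N-2$ private letters contribute at most $2/K$ each. The other factors have sum at most $r$, and hence product at most $e^r$. By (S.4) and (S.10),
$$SD(0;P')\le f(w)\le2K\Big(\frac2K\Big)^{N-2}e^r\le d^3\,e^{r+Ld}\Big(\frac8d\Big)^d.$$
This is at most $(C/d)^d$ for an absolute constant $C$.

**Step 6: The limit law, and part 3.** The matrix $H$ of Lemma S.1 is the Hessian of $\Phi$ at $\widehat\psi$. By Step 5,
$$\|H-H_0\|\le d^2(2d^{-9}+d^{-39})\le3d^{-7}.$$
So $H$, and with it $W^{-1}H$, has exactly $K-1$ positive eigenvalues. On the subspace from (S.12) we have $\psi^\top H\psi\ge(d/10)\,\psi^\top W\psi$. Each positive $\kappa_i$ is thus at least $d/10$.

Let $\kappa_+\ge d/10$ be their sum. By Lemma S.1, the remaining $\kappa_i$ lie in $[-1,0]$ and sum to $-d-\kappa_+$. Hence
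$$\sum_i\kappa_i^3\ge(d/10)^2\kappa_+-(d+\kappa_+)>1.\tag{S.13}$$
The third moment of the limit in (1) is a positive multiple of $\sum_i\kappa_i^3$. As $K-1\ge d/4-1$, part 3 holds for $P'$.

**Step 7: A deep point, and part 2.** Return to the vectors (S.3) in $\mathbb R^N$, and put $\ell=\lfloor K/2\rfloor$. For $k=1,\dots,N$, let $J_k$ be the set of letters with rank in $((k-1)\ell,k\ell]$ and color different from $k$. Letters of equal color differ in rank by at least $N-2\ge\ell$. So $|J_k|\ge\ell-1\ge K/3$.

Put $\theta_i=\sum_{k=1}^i\big((k-1)\ell+\tfrac12\big)$ and $z=-(\Lambda^{\theta_1},\dots,\Lambda^{\theta_N})$. Divide the $i$-th coordinate of all vectors by $-\Lambda^{\theta_i}$, so that $z$ becomes $(1,\dots,1)$. For $v\in J_k$, the exponent $i\operatorname{rk}(v)-\theta_i$ is largest at $i=k$, by a margin of at least $1/2$. A positive multiple of the transformed $x_v$ therefore has $k$-th entry $1$, and all its other entries are at most $\Lambda^{-1/2}\le1/(4N)$ in absolute value.

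A matrix with one such column for each $k$ is within $1/4$ of the identity in the maximum row sum norm. Its inverse maps $(1,\dots,1)$ to a positive vector. So $z$ is interior to the cone spanned by $(x_v)_{v\in J}$, for every set $J$ with one letter from each $J_k$.

This property persists under a truncation (S.2), if we add $s$ to each $J$ and append a sufficiently negative coordinate to $z$. Let $J^+$ be $J$ together with all the elements $s_{c,l}$. In the final configuration, a single vector is then interior to all the cones spanned by the sets $J^+$. A small positive multiple $y$ of it is interior to all the simplices with vertices $0$ and $x_v$, $v\in J^+$.

Let $P$ be the equal mixture of $P'$ and its image under the map $x\mapsto\tau x$, where $\tau>0$. Multiplying observations by positive scalars does not affect whether a simplex contains the origin. Parts 1 and 3 thus hold for $P$.

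Choose $\tau$ and the radius in Lemma S.1 small enough. Then $y\in\mathsf S(X_1,\dots,X_r)$ whenever $X_1$ comes from the shrunken copy and $X_2,\dots,X_r$ come from $P'$ with labels forming some $J^+$. By (S.9), $w_v\ge1/(2K)\ge1/d$ for all $v$. Using (S.4), we conclude that
$$SD(y;P)\ge2^{-r}\,\frac{d!}{r^d}\,d^{-2LR}\prod_{k=1}^Nw(J_k)\ge(2e)^{-r}e^{-Ld}\,6^{-d}.$$
This proves part 2, after enlarging $C$.

**Step 8: Even dimensions.** For even $d$, construct the configuration and its weights in dimension $d-1$, and pad once. The value $f(w)$ and the positive $\kappa_i$ are unchanged. The sum in (S.13) decreases by $1$ and stays positive. Step 7 applies with the new element, of weight $1$, added to each $J^+$. All three parts follow after enlarging $C$ and $d_0$. ∎

### Proof of Corollary 3

Put $k=\lfloor\beta d\rfloor$. If $k<d_0$, then $\beta d\log d=O(d)$, and example (2) suffices.

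Otherwise, take the configuration and weights from the proof of Theorem 2 in dimension $k$. Theorems 1 and 2 and Lemma S.1 give $\log f(w)=-k\log k+O(k)$. Pad $d-k$ times and apply Lemma S.1. The origin is a degenerate point of the resulting distribution, with
$$\log SD(0;P)=-k\log k+O(d)=-\beta d\log d+O(d).$$
The last equality holds because $k\log(d/k)\le d$. ∎

### Proof of Corollary 4

By Carathéodory's theorem, $SD_m(x)>0$ if and only if $x$ lies in the convex hull of $X_1,\dots,X_m$. Hayakawa et al. (2023) prove that the smallest $m$ for which this event has probability at least $1/2$ satisfies $m\,HD(x;P)\le3d+1$. Together with Theorem 1, this gives part 1.

For part 2, take $c=1/(4eC)$. If $m\le cd^2$, a union bound gives
$$\mathsf P(SD_m(0)>0)\le\binom m{d+1}\Big(\frac Cd\Big)^d\le(ecd)^{d+1}\Big(\frac Cd\Big)^d=\frac d{4C}\,4^{-d}\le2^{-d}.$$

For part 3, note that each subsample of size $m_u$ is, unconditionally, an independent sample from $P$. By part 2 and Markov's inequality, with probability at least $1-2^{1-d}$ more than half of the $S$ subsamples have depth zero at the origin. The smaller subsamples drawn from these have depth zero as well. In both lists of absolute differences, more than half of the entries then equal $SD_n(0)$, and so do both medians. ∎
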